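# Characterizing Linear Surrogate Regret Bounds for Convex Losses via Cheeger Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

Every discrete target loss admits a convex smooth surrogate with a linear surrogate regret bound. With a deterministic prediction link, however, the known general bound scales with the dimension of the loss matrix, which is exponential for many structured tasks. We show that a different quantity governs linear regret transfer. For any target with $N$ predictions and $K$ labels, we construct a normalized convex smooth surrogate whose regret constant is $\mathcal O(1+\gamma\sqrt{\ln N\ln K})$. Here $\gamma$ is the factorization norm of the target, the constant that appears in the square-root bound of least squares. Conversely, if some full-support class distribution ties all predictions, every normalized convex surrogate of any dimension has constant $\Omega(\gamma/\ln N)$. For the Jaccard loss on $n$ binary labels, the constant drops from $2^{\Theta(n)}$ to $\mathcal O(n)$. For a thresholded Hamming loss, no convex surrogate has a regret exponent above $1/2$ without an exponential constant. The construction rests on a geometric theorem: adding a scaled anisotropic Cheeger body to a finite set makes it convex.

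## 1 Introduction

A discrete target loss $\ell$ is usually learned by minimizing a convex surrogate $L$ and passing the resulting score $\theta$ through a link $\varphi$. The quality of this reduction is expressed by a surrogate regret bound

$$
\mathtt{Regret}_\ell(\varphi(\theta),\eta)\le\psi\big(\mathtt{Regret}_L(\theta,\eta)\big)\qquad\text{for all scores }\theta\text{ and class distributions }\eta. \tag{1}
$$

Cao, Bao, Feng, and An [6] proved that a linear rate $\psi(r)=Cr$ is compatible with convexity and smoothness for every discrete target. Their convolutional Fenchel–Young loss produces a mixture of predictions, which the link rounds to a single prediction. Rounding costs a factor $C=d+1$, where $d$ is the affine dimension of the loss matrix.

This factor decides whether the linear rate is useful. Least squares has a rate of order $\gamma\sqrt r$, where $\gamma$ is a factorization norm of the target [8]. The rate $dr$ is better only when $r\lesssim\gamma^2/d^2$. For the Jaccard loss, $\gamma\le1$ and $d$ is exponential, so the improvement begins at exponentially small regret. Cao et al. also observe that classification with rejection allows the constant $2$, and they suggest that this reflects an intrinsic complexity of the task. We ask what that complexity is: *which targets admit a convex surrogate with a non-vacuous linear regret bound?*

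**Theorem 1** (Informal version of Theorem 13). *Every discrete target has a normalized convex smooth surrogate and a deterministic link satisfying (1) with $\psi(r)=Cr$ and $C=\mathcal O(1+\gamma\sqrt{\ln N\ln K})$. If some full-support class distribution ties all predictions, then every normalized convex surrogate with a deterministic link has $C=\Omega(\gamma/\ln N)$.*

In structured prediction, $\ln N$ and $\ln K$ are the description lengths of a prediction and a label. Up to these factors, the square root in the least-squares bound can therefore always be removed. Under the tie condition, no convex loss has a better linear bound, again up to these factors.

Our construction avoids rounding altogether. We add a convex body $Q$ to the finite set $V$ of target loss vectors, choosing $Q$ so that $V+Q$ is convex. Every point of $V+Q$ then contains a pure prediction as a summand, and the link returns that prediction. The cost is the size of $Q$. Sections 3.1–3.3 show that a solution of an isoperimetric problem provides such a $Q$. Section 3.4 bounds its size, and Section 3.5 proves that no convex surrogate does substantially better. Section 4 gives examples. Our results concern regret transfer, and we do not claim that $Q$ can be computed efficiently.

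### 1.1 Related Works

**Linear surrogate regret bounds.** Linear bounds are known for the hinge loss [2], for calibrated polyhedral losses [10], and for max-min margin losses [18]. Cao et al. [6] obtain them for smooth losses in the Fenchel–Young framework [4]. We use their infimal convolution and their additive regret decomposition, applied to an enlarged target. Mohri and Zhong [15] give explicit smooth losses with linear bounds that sum over the label set. Our lower bounds apply to all of these convex constructions after normalization.

**Constants in structured prediction.** Osokin et al. [19] emphasized that exponential constants can make a consistency result meaningless, and they analyzed this issue for the quadratic surrogate. Factorization constants govern the square-root bounds of [8, 17]. Zhang [22] proved that every calibrated convex surrogate for the Jaccard loss needs exponentially many scores. Our result shows that the linear regret constant can nevertheless be small.

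**Convex geometry.** Schneider [20] proved that $V+d\,\mathrm{conv}(V)$ is convex for compact $V\subset\mathbb R^d$. This is the geometric counterpart of the factor $d+1$. Artstein-Avidan, Falah, and Slomka [1] study polytopes for which one copy of the convex hull suffices. Anisotropic Cheeger sets are studied in [7, 12], and our Lemma 8 uses the standard method of comparing a minimizer with its truncations. Naor [16] used Cheeger bodies to construct random partitions of normed spaces. Factorization norms also characterize hereditary discrepancy up to logarithmic factors [14]. To our knowledge, the convexifying property of Cheeger bodies (Theorem 5) and its consequences for surrogate losses are new.

## 2 Preliminaries

Let $\Delta^K$ be the probability simplex and $\|\cdot\|$ the Euclidean norm. Sums of sets are Minkowski sums. For a nonempty compact $A\subset\mathbb R^d$, write

$$
\sigma_A(p):=\max_{a\in A}\langle p,a\rangle,\qquad A^p:=\operatorname*{argmax}_{a\in A}\langle p,a\rangle .
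$$

Thus $A^0=A$ and $(A+A')^p=A^p+A'^p$. A *convex body* is a compact convex set with nonempty interior.

### 2.1 Discrete Prediction Problems and Target Losses

A target loss is a map $\ell:[N]\times[K]\to[0,1]$, with loss vectors $\boldsymbol\ell(t):=(\ell(t,y))_{y\in[K]}$. Its regret is

$$
\mathtt{Regret}_\ell(t,\eta):=\langle\eta,\boldsymbol\ell(t)\rangle-\min_{t'}\langle\eta,\boldsymbol\ell(t')\rangle .
$$

Let $U:=\mathrm{span}\{\boldsymbol\ell(t)-\boldsymbol\ell(t')\}$ and $d:=\dim U$. We exclude the trivial case $d=0$.

**Definition 2** (Factorization norm). A *decomposition* of $\ell$ is an identity

$$
\ell(t,y)=\langle\rho(y),\ell^\rho(t)\rangle+c(y),
$$

with $\rho$ and $\ell^\rho$ taking values in a Euclidean space. The factorization norm $\gamma(\ell)$ is the infimum of $\max_y\|\rho(y)\|\cdot\max_t\|\ell^\rho(t)\|$ over all decompositions.

We call a decomposition *reduced* if the vectors $\rho(y)$ span the space, the vectors $\ell^\rho(t)$ affinely span it, and $\max_y\|\rho(y)\|=1$. Every decomposition can be reduced without increasing the product of norms. First project $\ell^\rho$ onto the span of $\rho$. Then project both maps onto the span of the differences $\ell^\rho(t)-\ell^\rho(t')$, absorbing the remainder into $c$. Finally rescale.

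Fix a reduced decomposition and put

$$
V:=\{\ell^\rho(t):t\in[N]\},\qquad P:=\mathrm{conv}(V),\qquad \Phi z:=(\langle z,\rho(y)\rangle)_{y\in[K]},\qquad B:=\{z:\|\Phi z\|_\infty\le1\}.
$$

The map $\Phi$ is a linear isomorphism onto $U$, so the ambient space is $\mathbb R^d$, and $P$ and $B$ are convex bodies. Since $\ell$ takes values in $[0,1]$, we have $P-P\subseteq B$.

### 2.2 Surrogate Losses and Surrogate Regret Bounds

A *convex surrogate* is a map $L:\Theta\times[K]\to[0,\infty)$ that is convex in its first argument. Here $\Theta$ is a nonempty convex subset of any real vector space. Its risk, Bayes risk, and regret are

$$
R_L(\theta,\eta):=\sum_y\eta_yL(\theta,y),\qquad \underline R_L(\eta):=\inf_{\theta\in\Theta}R_L(\theta,\eta),\qquad \mathtt{Regret}_L:=R_L-\underline R_L .
$$

A *link* is any map $\varphi:\Theta\to[N]$. Multiplying $L$ by a large number improves (1) artificially, so constants must be compared at a common scale.

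**Definition 3** (Optimal linear constant). A surrogate is *normalized* if it takes values in $[0,1]$. We write $C(\ell)$ for the infimum of all $C>0$ such that some normalized convex surrogate and some link satisfy (1) with $\psi(r)=Cr$.

A loss on $\mathbb R^d$ is normalized by restricting it to a convex set that contains a risk minimizer for every $\eta$, and then dividing by its maximum on that set. This is the scale that enters estimation bounds. For example, empirical risk minimization over a finite class $\mathcal F$ with $m$ samples has expected target excess risk at most $C\big(\sqrt{\ln|\mathcal F|/(2m)}+\epsilon\big)$, where $\epsilon$ is the surrogate approximation error. Theorem 15 treats unbounded losses.

### 2.3 Anisotropic Perimeter

For a convex body $W$ with outer unit normal $n$, and a nonempty finite set $A$, define

$$
\mathrm{Per}_A(W):=\int_{\partial W}\sigma_A(n)\,dS,\qquad \kappa_A(W):=\frac{\mathrm{Per}_A(W)}{\mathrm{vol}(W)} .
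$$

We use the following standard facts [21, Chapters 5 and 7]. The perimeter is monotone in $A$, invariant under translations of $A$, and continuous in $W$ for the Hausdorff metric. It equals the right derivative of $s\mapsto\mathrm{vol}(W+s\,\mathrm{conv}A)$ at $0$. In particular, $\kappa_A(sW)=\kappa_A(W)/s$.

By the Brunn–Minkowski inequality, $s\mapsto\ln\mathrm{vol}(W+sP)$ is concave. Its right derivative at $1$ is at most its increase over $[0,1]$, which gives

$$
\kappa_V(W+P)\le\ln\frac{\mathrm{vol}(W+P)}{\mathrm{vol}(W)} . \tag{2}
$$

## 3 Convex Smooth Surrogates with Nearly Optimal Linear Regret Bounds

We first construct the surrogate and prove its regret bound. We then estimate the constant and prove the converse. Proofs omitted here are in Appendix A.

### 3.1 Construction

**Definition 4** (Cheeger padding). The *Cheeger constant* of $\ell$ is

$$
h=h(\ell):=\inf\{\kappa_V(W):W\subseteq B\text{ is a convex body}\}.
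$$

A minimizer $W_\star$ is a *Cheeger body*, and $Q:=hW_\star$ is the *Cheeger padding*.

The number $h$ does not depend on the reduced decomposition. Indeed, $\Phi$ maps $B$ to $U\cap[-1,1]^K$ and maps $V$ to a translate of the set of loss vectors. A logarithmic derivative of volume is invariant under linear isomorphisms.

**Theorem 5** (Convexification). *A Cheeger body exists, and $V+Q=P+Q$. In particular, $V+Q$ is convex.*

The proof, given in Section 3.2, works for any convex body $B$. We now apply the construction of [6], with the squared norm as base negentropy, to the padded set $\mathcal V:=V+Q$.

**Definition 6** (Padded loss and link). Let $m(p):=\min_{\nu\in\mathcal V}\langle p,\nu\rangle$. The *padded convolutional Fenchel–Young loss* is

$$
L_\star(\theta,y):=\min_{\nu\in\mathcal V}\tfrac12\|\theta+\nu\|^2-\langle\theta,\rho(y)\rangle+\tfrac12\|\rho(y)\|^2-m(\rho(y)),\qquad\theta\in\mathbb R^d. \tag{3}
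$$

Let $\nu(\theta)$ be the unique minimizer in (3), and put $\hat p(\theta):=\theta+\nu(\theta)$. The link $\varphi_\star(\theta)$ returns the smallest $t$ with $\nu(\theta)\in\ell^\rho(t)+Q$.

### 3.2 Convexity of the Padded Target

The first lemma says that a body with small perimeter contains a reflected copy of the set defining that perimeter.

**Lemma 7** (Reflection). *Let $W$ be a convex body, $A$ a nonempty finite set, and $\kappa>0$. If $\kappa_A(W)\le\kappa$, then $g-A/\kappa\subseteq W$ for some $g\in\mathbb R^d$.*

*Proof.* The claim is trivial if $|A|=1$. Otherwise $\mathrm{Per}_A(W)>0$. By convexity of $W$, it suffices to treat $\kappa=\kappa_A(W)$.

For $a\in A$, the function $(\sigma_A(n)-\langle a,n\rangle)/\mathrm{Per}_A(W)$ is nonnegative on $\partial W$. It integrates to one because $\int_{\partial W}n\,dS=0$. The mean of this probability density lies in $W$. The divergence theorem gives $\int_{\partial W}z\langle a,n\rangle\,dS=\mathrm{vol}(W)\,a$, so the mean equals

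$$
\frac{1}{\mathrm{Per}_A(W)}\int_{\partial W}z\,\sigma_A(n)\,dS-\frac a\kappa .
$$

The first term does not depend on $a$, and we take it as $g$. ∎

Minimality of the Cheeger body passes this property to each of its exposed faces.

**Lemma 8** (Faces of the padding). *A Cheeger body exists, $h>0$, and*

$$
\text{for every }p\in\mathbb R^d\text{ there is }g\in\mathbb R^d\text{ with }\ g-V^p\subseteq Q^p. \tag{4}
$$

*Proof.* Take a minimizing sequence with ratios bounded by some $\kappa_0$. By Lemma 7, each member contains a translate of the convex body $-P/\kappa_0$. The Blaschke selection theorem gives a subsequential limit in $B$ that also contains such a translate. This limit is a convex body, and by continuity it is a minimizer. Its perimeter is positive, so $h>0$.

For $p=0$, (4) follows from Lemma 7. Now let $\|p\|=1$ and let $\varepsilon>0$ be small. The hyperplane $\langle p,z\rangle=\sigma_{W_\star}(p)-\varepsilon$ cuts $W_\star$ into two convex bodies: a cap $D_\varepsilon\supseteq W_\star^p$ and a remainder $W'$. Let $\beta$ be the area of their common base, and let $\Gamma:=\partial W_\star\cap D_\varepsilon$. Since $\mathrm{Per}_V(W')\ge h\,\mathrm{vol}(W')$,

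$$
\int_\Gamma\sigma_V(n)\,dS-\beta\sigma_V(p)=\mathrm{Per}_V(W_\star)-\mathrm{Per}_V(W')\le h\,\mathrm{vol}(D_\varepsilon).
$$

We have $\sigma_{V^p}\le\sigma_V$ and $\sigma_{V^p}(-p)=-\sigma_V(p)$. Therefore

$$
\mathrm{Per}_{V^p}(D_\varepsilon)=\int_\Gamma\sigma_{V^p}(n)\,dS+\beta\sigma_{V^p}(-p)\le h\,\mathrm{vol}(D_\varepsilon).
$$

Lemma 7 gives $g_\varepsilon-V^p/h\subseteq D_\varepsilon$. The points $g_\varepsilon$ are bounded. Any limit point $g_0$ as $\varepsilon\downarrow0$ satisfies $g_0-V^p/h\subseteq W_\star^p$. Multiplying by $h$ proves (4). ∎

**Lemma 9** (Covering). *Let $V$ be any nonempty finite set and $Q$ any nonempty compact convex set satisfying (4). Then $V+Q=\mathrm{conv}(V)+Q$.*

*Proof.* We first check that every pair $(V^p,Q^p)$ also satisfies (4). Fix a direction $u$. For small $\varepsilon>0$, finiteness of $V$ gives $V^{p+\varepsilon u}=(V^p)^u$. Hence

$$
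g_\varepsilon-(V^p)^u\subseteq Q^{p+\varepsilon u}
$$

for a bounded family of points $g_\varepsilon$. If $q_\varepsilon\in Q^{p+\varepsilon u}$ and $q\in Q^p$, then $\langle p+\varepsilon u,q_\varepsilon-q\rangle\ge0$ and $\langle p,q_\varepsilon-q\rangle\le0$. Thus $\langle u,q_\varepsilon-q\rangle\ge0$. Every limit point of $q_\varepsilon$ lies in $Q^p$ by continuity, and so it lies in $(Q^p)^u$. A limit point of $g_\varepsilon$ now gives (4) for $(V^p,Q^p)$ in direction $u$.

We induct on the dimension of $M:=\mathrm{conv}(V)+Q$. Dimension zero is trivial. Taking $p=0$ in (4) gives a point $g$ that belongs to *every* translate $v+Q$ with $v\in V$.

Let $z\in M\setminus\{g\}$, and let $z'$ be the last point of $M$ on the ray from $g$ through $z$. Then $z'$ is on the relative boundary of $M$. It therefore lies in a face $M^p=\mathrm{conv}(V^p)+Q^p$ of smaller dimension. By induction, $z'\in v+Q$ for some $v\in V^p$. The convex set $v+Q$ contains both $g$ and $z'$, so it contains $z$. The reverse inclusion is immediate. ∎

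Lemmas 8 and 9 prove Theorem 5.

### 3.3 Linear Surrogate Regret Bounds

**Theorem 10** (Regret bound of the padded loss). *For every $y$, the loss $L_\star(\cdot,y)$ is nonnegative and convex on $\mathbb R^d$, and its gradient is $1$-Lipschitz. For all $\theta$ and $\eta$, with $p:=\mathbb E_{y\sim\eta}[\rho(y)]$,*

$$
\mathtt{Regret}_\ell(\varphi_\star(\theta),\eta)+\tfrac12\|\hat p(\theta)-p\|^2\le\mathtt{Regret}_{L_\star}(\theta,\eta). \tag{5}
$$

*The convex set $\Theta_\star:=\mathrm{conv}(\rho([K]))-\mathcal V$ contains a risk minimizer for every $\eta$, and $L_\star\le3+2h$ on $\Theta_\star$. Consequently, $C(\ell)\le3+2h(\ell)$.*

*Proof.* By Theorem 5, the first term of (3) is half the squared distance from $\theta$ to the closed convex set $-\mathcal V$. It is convex with $1$-Lipschitz gradient $\hat p(\theta)$. The other terms are affine. Completing the square gives

$$
L_\star(\theta,y)=\min_{\nu\in\mathcal V}\Big[\tfrac12\|\theta+\nu-\rho(y)\|^2+\langle\nu,\rho(y)\rangle-m(\rho(y))\Big]\ge0 . \tag{6}
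$$

In the same way, for a constant $c_\eta$ independent of $\theta$,

$$
R_{L_\star}(\theta,\eta)=\min_{\nu\in\mathcal V}\Big[\tfrac12\|\theta+\nu-p\|^2+\langle\nu,p\rangle\Big]+c_\eta ,
$$

and the minimizer is still $\nu(\theta)$. This risk is at least $m(p)+c_\eta$. Equality holds at $\theta=p-\nu_p\in\Theta_\star$, where $\nu_p$ minimizes $\langle p,\cdot\rangle$ on $\mathcal V$.

Write $\nu(\theta)=\ell^\rho(t)+q$ with $t=\varphi_\star(\theta)$ and $q\in Q$. The quantity $m(p)$ is the sum of the minima of $\langle p,\cdot\rangle$ over $V$ and over $Q$. Hence

$$
\mathtt{Regret}_{L_\star}(\theta,\eta)=\tfrac12\|\hat p(\theta)-p\|^2+\mathtt{Regret}_\ell(t,\eta)+\Big[\langle q,p\rangle-\min_{q'\in Q}\langle q',p\rangle\Big].
$$

The bracket is nonnegative, which proves (5).

Finally, let $\theta=p'-\nu'\in\Theta_\star$ and use $\nu=\nu'$ in (6). The quadratic term is at most $2$. The remaining terms total at most $1+2h$, because $\mathcal V-\mathcal V\subseteq(1+2h)B$. ∎

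By (5), the same loss also gives the estimator $\hat p$ of the mean $p$, with the usual squared-error guarantee.

### 3.4 Size of the Cheeger Constant

**Theorem 11** (Cheeger constant and factorization norm). *For every target,*

$$
\frac{\gamma(\ell)}{\sqrt{12}}\le h(\ell)\le\min\Big\{d,\ 2+8\gamma(\ell)\sqrt{\ln N\,\ln(2K)}\Big\}.
$$

*Proof of the upper bound.* Let $b:=\max_t\|\ell^\rho(t)\|$. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$ with density $\phi$. The Gaussian maximal inequality gives

$$
w:=\mathbb E\|\Phi Z\|_\infty\le\sqrt{2\ln(2K)},\qquad w':=\mathbb E\,\sigma_V(Z)\le b\sqrt{2\ln N}.
$$

Translate $V$ so that $0\in V$. This changes neither $h$ nor $w'$, and it ensures $\sigma_V\ge0$ and $P\subseteq B$. Choosing $W=P$ in Definition 4 gives $h\le d$.

For the second bound, consider the Lipschitz log-concave function

$$
f(z):=\phi(z)\,\big(2w-\|\Phi z\|_\infty\big)_+ .
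$$

For $0<s<\max f$, the set $W_s:=\{f\ge s\}$ is a convex body in $2wB$. Thus $\kappa_V(W_s)\ge h/(2w)$. The coarea formula [9, Section 3.4], with outer normal $-\nabla f/\|\nabla f\|$, gives

$$
\int\sigma_V(-\nabla f)\,dz=\int_0^{\max f}\mathrm{Per}_V(W_s)\,ds\ge\frac h{2w}\int f\,dz\ge\frac h2 ,
$$

where we used $\int f\ge2w-w$.

At almost every $z$ with $f(z)>0$, we have $-\nabla f(z)=f(z)z\pm\phi(z)\rho(y)$ for some label $y$ and some sign. Also $\sigma_V(\pm\rho(y))\le1$, because $P\subseteq B$. Sublinearity of $\sigma_V$ therefore gives, almost everywhere,

$$
\sigma_V(-\nabla f(z))\le\phi(z)\big(2w\,\sigma_V(z)+1\big).
$$

Integrating yields $h\le4ww'+2\le2+8b\sqrt{\ln N\ln(2K)}$. Take the infimum over reduced decompositions. ∎

The lower bound is proved in Appendix A.1.

### 3.5 Lower Bounds for All Convex Surrogates

**Condition 1** (Balance). There is $\eta^\circ\in\Delta^K$ with positive entries under which all predictions have the same target risk.

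We call $\ell$ *symmetric* if a finite group acts transitively on both predictions and labels and satisfies $\ell(gt,gy)=\ell(t,y)$. Symmetric targets are balanced by the uniform distribution. Examples include the 0-1, Hamming, and top-$k$ losses, and all relabeling-invariant distances between permutations.

**Theorem 12** (Converse). *Under Condition 1, $C(\ell)\ge h(\ell)/\ln N$.*

*Proof.* We begin with an observation that will be used again. Suppose a convex surrogate and a link satisfy

$$
\mathtt{Regret}_\ell(\varphi(\theta),\eta)\le\delta+C\,\mathtt{Regret}_L(\theta,\eta)\quad\text{for all }\theta,\eta, \tag{7}
$$

where $C>0$ and $\delta\ge0$. Write $\mathbf L(\theta):=(L(\theta,y))_y$, and let $\mathcal S$ be the closure of $C\mathbf L(\Theta)+\mathbb R^K_{\ge0}$. This set is convex and upward closed. By separation,

$$
\mathcal S=\{x\in\mathbb R^K:\langle\eta,x\rangle\ge C\underline R_L(\eta)\text{ for all }\eta\in\Delta^K\}. \tag{8}
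$$

Let $x\ge C\mathbf L(\theta)$ and $t=\varphi(\theta)$. For all $t'$ and $\eta$, (7) gives

$$
\langle\eta,\boldsymbol\ell(t)-\boldsymbol\ell(t')\rangle\le\delta+\langle\eta,x\rangle-C\underline R_L(\eta).
$$

By (8), $x+\delta\mathbf 1+\boldsymbol\ell(t')-\boldsymbol\ell(t)\in\mathcal S$ for every $t'$. Since $V$ is finite and $\mathcal S$ is closed and convex, it follows that

$$
\text{every }x\in\mathcal S\text{ admits }v\in V\text{ with }\ x+\delta\mathbf 1+\Phi(P-v)\subseteq\mathcal S. \tag{9}
$$

Now let $\delta=0$ and let $L$ be normalized. Then $\mathcal S$ is the sum of a compact subset of $[0,C]^K$ and $\mathbb R_{\ge0}^K$. Because $\eta^\circ$ is positive, the minimum of $\langle\eta^\circ,\cdot\rangle$ on $\mathcal S$ is attained, and all minimizers lie in $[0,C]^K$. Fix a minimizer $x_0$ and define

$$
A:=\{z:x_0+\Phi z\in\mathcal S\},\qquad E:=\{q:q+P\subseteq A\}.
$$

Balance gives $\eta^\circ\perp U$, so every point of $x_0+\Phi A$ is a minimizer. Hence $A\subseteq CB$, and both $A$ and $E$ are compact and convex. By (9), $A\subseteq E+V$. By definition, $E+P\subseteq A$. Therefore

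$$
E+V=E+P=A\subseteq CB. \tag{10}
$$

The set $A$ is nonempty, so it contains a translate of $P$. Thus $0<\mathrm{vol}(A)\le N\,\mathrm{vol}(E)$. By (2), $\kappa_V(A)\le\ln N$. Since $A/C\subseteq B$, we obtain $h\le C\ln N$. ∎

Equation (10) shows that, for a balanced target, every convex surrogate with a linear bound contains a convexifying padding. Combining Theorems 10–12 gives the main result.

**Theorem 13** (Main result). *For every discrete target, the normalized convex smooth loss $L_\star/(3+2h)$ and the deterministic link $\varphi_\star$ certify*

$$
C(\ell)\le3+2h(\ell)\le7+16\,\gamma(\ell)\sqrt{\ln N\,\ln(2K)} .
$$

*Under Condition 1,*

$$
C(\ell)\ge\frac{h(\ell)}{\ln N}\ge\frac{\gamma(\ell)}{\sqrt{12}\,\ln N}.
$$

The factor $\sqrt{\ln N\ln K}$ in the upper bound is attained, up to a universal constant, by the following family.

**Proposition 14** (Sharpness). *For every $d\ge2$, there is a balanced target of dimension $d$ with $\gamma(\ell)\le\frac12$, $N\le5^d$, $K\le2\cdot5^d$, and $C(\ell)\ge(d-1)/8$.*

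This also shows that the order $d$ in [6] is optimal among bounds that depend only on the dimension.

For symmetric targets, the converse extends to unbounded losses and to nonlinear rates.

**Theorem 15** (Converse for general rates). *Let $\ell$ be symmetric. Let $L$ be a convex surrogate with $\underline R_L(\eta)\le1$ for all $\eta$. If (1) holds with some link and a nondecreasing concave $\psi\ge0$, then*

$$
\psi(r)\ge\frac{\gamma(\ell)}{11(1+\ln N)}\,r\qquad\text{for all }0<r\le1/d .
$$

## 4 Examples: Kernel Losses and Thresholded Hamming Losses

**Corollary 16** (Kernel losses). *Suppose predictions and labels coincide and $1-\ell$ is a positive semidefinite kernel. Then $C(\ell)\le7+16\ln(2K)$.*

*Proof.* Write $1-\ell(t,y)=\langle\rho(t),\rho(y)\rangle$. The diagonal is at most one, so $\|\rho(y)\|\le1$. Taking $\ell^\rho=-\rho$ and $c=1$ gives $\gamma(\ell)\le1$. Apply Theorem 13. ∎

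The table compares this with the $\mathcal O(d)$ bound of [6]. All losses are scaled to $[0,1]$, and $d_H$ is the Hamming distance.

| Target | Bound from [6] | Corollary 16 |
|---|---|---|
| Jaccard loss on $n$ binary labels | $2^{\Theta(n)}$ | $\mathcal O(n)$ |
| $1-e^{-d_H(t,y)/\tau}$ on $\{0,1\}^n$, $\tau>0$ | $\mathcal O(2^n)$ | $\mathcal O(n)$ |
| $F_1$ loss on $n$ binary labels | $\mathcal O(n^2)$ | $\mathcal O(n)$ |
| Hamming or Kendall loss on permutations of $n$ items | $\mathcal O(n^2)$ | $\mathcal O(n\ln n)$ |

Each similarity $1-\ell$ in the table is positive semidefinite:

- The Jaccard similarity is the probability that two sets have the same first element in a uniformly random order [5].
- The second similarity is a tensor power of a positive semidefinite $2\times2$ matrix.
- The $F_1$ score of nonempty sets is $2\int_0^\infty|t\cap y|\,e^{-s|t|}e^{-s|y|}\,ds$.
- The two permutation similarities are averages of agreement indicators.

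For Jaccard and $F_1$, the empty set has similarity one with itself and zero with every other set.

The next family behaves very differently. On $\{0,1\}^n$, let $\ell_k(t,y)=1$ if $d_H(t,y)>k$, and let $\ell_k(t,y)=0$ otherwise. This loss tolerates up to $k$ wrong coordinates.

**Corollary 17** (A square-root barrier for all convex surrogates). *Let $n\ge3$ and $0\le k\le(n-1)/2$. Then $C(\ell_k)=\binom nk^{1/2}$ up to factors polynomial in $n$.*

*If $n$ is odd and $k=(n-1)/2$, then any convex surrogate with Bayes risk at most one that satisfies (1) with $\psi(r)=Cr^\alpha$, where $\frac12<\alpha\le1$, has*

$$
C\ge\frac{2^{(\alpha-1/2)n}}{33\,n(n+1)} .
$$

The proof is in Appendix B. By Pinsker's inequality, the cross-entropy loss divided by $\ln K$, with the plug-in link, achieves $\psi(r)=\sqrt{2r\ln K}\le\sqrt{2nr}$. So $1/2$ is exactly the best exponent attainable with a polynomial constant for the last target. This conclusion covers polyhedral and infinite-dimensional surrogates, and it uses no computational assumption.

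## 5 Discussion

**Why padding is needed.** The improvement cannot come from a better link for the unpadded loss. Take the 0-1 loss, replace $\mathcal V$ by $P$ in (3), and choose $\theta$ so that $-\theta$ is the barycenter of $V$. Whatever class $t$ the link returns, make $\eta_t$ smaller than the other, equal, probabilities by $\varepsilon$. The target regret is $\varepsilon$, while the surrogate regret is $\varepsilon/K+\mathcal O(\varepsilon^2)$.

**Randomized prediction links.** With a randomized link, the loss of [6] has a universal regret constant. Thus $C(\ell)$ measures the cost of predicting deterministically. Corollary 16 shows that this cost is at most logarithmic in $K$ for kernel losses. Corollary 17 shows that it can be $\sqrt K$ up to logarithmic factors.

**Unbalanced targets.** The upper bound holds for every target, but our converse requires balance. Any target becomes balanced if we add, for each label $y$, a label with losses $1-\ell(\cdot,y)$. This leaves $h$ and $\gamma$ unchanged. The original target may have a smaller optimal constant, and we do not characterize that case.

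**Computation.** The gradient and link of $L_\star$ require a projection onto $P+Q$ and a decomposition of the projected point. We have no efficient general algorithm for either step. The score also remains $d$-dimensional, and our bound on the loss range does not give a dimension-free bound on its Euclidean norm. Finding tractable paddings is open. By Lemma 9, it suffices to find any small body satisfying (4).

## 6 Conclusion

Padding a discrete target with a Cheeger body makes its set of loss vectors convex and removes the rounding step from convolutional Fenchel–Young losses. The resulting convex smooth loss has a linear regret bound controlled by the factorization norm of the target. For balanced targets, this bound is optimal among all convex surrogates up to logarithmic factors.

## A Deferred Proofs in Section 3

### A.1 Proof of the Lower Bound in Theorem 11

**Lemma 18.** *Let $Z$ be uniform on a convex body $W\subset\mathbb R^d$. Then $\ell$ has a decomposition $(\rho',\ell',c')$ with*

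$$
\|\ell'(t)\|\le\sqrt{12}\,\kappa_V(W),\qquad\|\rho'(y)\|^2=\mathrm{Var}\,\langle Z,\rho(y)\rangle .
$$

*Proof.* Let $\Sigma$ be the covariance of $Z$, and put $\kappa:=\kappa_V(W)$. Take $e=v-v'$ with distinct $v,v'\in V$, and a unit vector $u$ with $\langle u,e\rangle>0$. Apply the divergence theorem to the constant field $e$ on $W\cap\{\langle u,z\rangle\ge s\}$. This gives

$$
\langle u,e\rangle\,\mathrm{vol}_{d-1}\big(W\cap\{\langle u,z\rangle=s\}\big)\le\int_{\partial W}\langle e,n\rangle_+\,dS=\mathrm{Per}_{\{v,v'\}}(W)\le\mathrm{Per}_V(W).
$$

So the density of $\langle u,Z\rangle$ is at most $\kappa/\langle u,e\rangle$. A density bounded by $a$ has variance at least $1/(12a^2)$. Hence $\langle u,e\rangle^2\le12\kappa^2u^\top\Sigma u$. This inequality extends to all $u$, and it means that $\|\Sigma^{-1/2}e\|\le\sqrt{12}\,\kappa$.

Set $\rho':=\Sigma^{1/2}\rho$, $\ell'(t):=\Sigma^{-1/2}(\ell^\rho(t)-\ell^\rho(1))$, and $c'(y):=\ell(1,y)$. ∎

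Apply the lemma to $W_\star\subseteq B$. Since $|\langle Z,\rho(y)\rangle|\le1$, we obtain $\gamma(\ell)\le\sqrt{12}\,h$. ∎

### A.2 Proof of Proposition 14

We use the Klee–Berge theorem [3, 13]: if $j\ge2$ closed convex sets in Euclidean space have a convex union, and every $j-1$ of them have a common point, then all $j$ have a common point.

*Claim.* If $S$ is a nonempty affinely independent set, $F$ is nonempty, compact, and convex, and $F+S$ is convex, then $g-S\subseteq F$ for some $g$.

We induct on $|S|$, the case $|S|=1$ being trivial. For $v\in S$, choose $u$ with $S^u=S\setminus\{v\}$. The set $(F+S)^u=F^u+S^u$ is convex. By induction, the translates $F^u+v'$ with $v'\ne v$ have a common point, and hence so do the translates $F+v'$. The Klee–Berge theorem gives $g\in\bigcap_{v\in S}(F+v)$, which proves the claim.

A maximal $\frac12$-separated subset of the unit sphere has at most $5^d$ points. Every unit vector has inner product at least $7/8$ with one of them. Perturb this set slightly on the sphere to obtain a set $X$ in general position whose convex hull contains $\frac12B_2$, where $B_2$ is the Euclidean unit ball.

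Use $X$ as the prediction set and $X\cup(-X)$ as the label set, and put $\ell(t,y):=(1+\langle t,y\rangle)/2$. The uniform distribution balances $\ell$. The decomposition $\rho(y)=y$, $\ell^\rho(t)=t/2$ is reduced and gives $\gamma(\ell)\le\frac12$. The polytope $P$ is simplicial, and $B\subseteq2B_2\subseteq8P$.

Suppose a normalized convex surrogate has constant $C$. By (10) and $0\in P$, there is a convex body $E\subseteq8CP$ such that $E+V$ is convex. Let $\lambda\in(0,8C]$ be minimal with $E\subseteq\lambda P$. Then $E$ meets a facet of $\lambda P$. If $p$ is the outer normal of that facet, then $E^p\subseteq\lambda\,\mathrm{conv}(V^p)$, where $V^p=\{v_1,\dots,v_d\}$ is a linear basis.

The set $E^p+V^p=(E+V)^p$ is convex. The claim gives $g=\sum_ig_iv_i$ with $g-v_i\in\lambda\,\mathrm{conv}(V^p)$ for every $i$. Thus each $g_i\ge1$, and $\lambda=\sum_ig_i-1\ge d-1$. Hence $C\ge(d-1)/8$. ∎

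### A.3 Proof of Theorem 15

Fix $0<r\le1/d$ and any $C>\psi(r)/r$. Concavity and monotonicity give $\psi(x)\le Cr+Cx$ for all $x\ge0$. So (7) holds with $\delta=Cr$, and (8) and (9) apply. Since $\underline R_L\le1$, (8) gives $C\mathbf 1\in\mathcal S$. Since $L\ge0$, we have $\mathcal S\subseteq\mathbb R^K_{\ge0}$.

*A body with small perimeter.* Balance by the uniform distribution implies $\sum_y\rho(y)=0$. Hence $B_+:=\{z:\Phi z\ge-\mathbf 1\}$ is bounded and is a convex body. Define

$$
A_s:=\{z:s\mathbf 1+\Phi z\in\mathcal S\},\qquad E:=\{q:q+P\subseteq A_{2C+\delta}\}.
$$

Then $CB_+\subseteq A_{2C}$ and $A_{2C+\delta}\subseteq3CB_+$. By (9), $A_{2C}\subseteq E+V$, so $E$ is a convex body.

If $z\in A_{2C+\delta}$, combine $(2C+\delta)\mathbf 1+\Phi z$ and $C\mathbf 1$ with weights $1/(1+r)$ and $r/(1+r)$. Convexity of $\mathcal S$ shows that $z/(1+r)\in A_{2C}$. Therefore

$$
\mathrm{vol}(E+P)\le\mathrm{vol}(A_{2C+\delta})\le(1+r)^d\,\mathrm{vol}(A_{2C})\le eN\,\mathrm{vol}(E).
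$$

By (2), the body $W:=E+P\subseteq3CB_+$ satisfies $\kappa_V(W)\le1+\ln N$.

*A factorization.* Apply Lemma 18 to $W$. The variable $\langle Z,\rho(y)\rangle+3C$ is nonnegative and has a positive mean, which we call $s_y$. It is either constant or has a log-concave density. Such a variable has standard deviation at most its mean [11], so $\|\rho'(y)\|\le s_y$. Since $\sum_y\rho(y)=0$, the average of the numbers $s_y$ is $3C$.

Let $a:=\frac1K\sum_ys_y^{-2}$ and $\omega_y:=s_y^{-2}/a$. The weights $\omega_y$ have average one, and Jensen's inequality gives $a\ge(3C)^{-2}$. With $G$ the symmetry group, define the stacked vectors

$$
\ell''(t):=|G|^{-1/2}\big(\ell'(gt)\big)_{g\in G},\qquad\rho''(y):=|G|^{-1/2}\big(\omega_{gy}\,\rho'(gy)\big)_{g\in G}.
$$

Invariance and transitivity give

$$
\langle\rho''(y),\ell''(t)\rangle=\ell(t,y)-\frac1{|G|}\sum_{g\in G}\omega_{gy}\,c'(gy).
$$

This is a decomposition of $\ell$, and it satisfies

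$$
\|\ell''(t)\|\le\sqrt{12}\,(1+\ln N),\qquad\|\rho''(y)\|^2\le\frac1K\sum_{y'}\omega_{y'}^2s_{y'}^2=\frac1a\le(3C)^2 .
$$

Thus $\gamma(\ell)\le3\sqrt{12}\,C(1+\ln N)\le11C(1+\ln N)$. Let $C\downarrow\psi(r)/r$. ∎

## B Deferred Proofs in Section 4

### B.1 Proof of Corollary 17

The target is symmetric under translations of $\{0,1\}^n$, and $N=K=2^n$. We show that

$$
\frac12\sqrt{\frac1n\binom{n-1}k}\ \le\ \gamma(\ell_k)\ \le\ \sqrt{\sum_{j\le k}\binom nj}. \tag{11}
$$

For the upper bound, take $\rho(y)=e_y$ and $c=1$. Let $-\ell^\rho(t)$ be the indicator vector of the Hamming ball of radius $k$ around $t$.

For the lower bound, write $\ell_k(t,y)=f(t\oplus y)$, and use hats for Fourier–Walsh coefficients. For any decomposition and any nonempty $I\subseteq[n]$, averaging against the character of $I$ in both $t$ and $y$ gives $\hat f(I)=\langle\hat\rho(I),\widehat{\ell^\rho}(I)\rangle$. Cauchy–Schwarz and Parseval's identity then give $\sum_{I\ne\emptyset}|\hat f(I)|\le\gamma(\ell_k)$.

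Let $F(\zeta):=\sum_I\hat f(I)\zeta^{|I|}$. Then $|F'(\zeta)|\le n\gamma(\ell_k)$ on the complex unit circle. For $\zeta\in[-1,1]$ and $q:=(1-\zeta)/2$, we have $F(\zeta)=\Pr[\mathrm{Bin}(n,q)>k]$. Differentiating gives the polynomial identity

$$
F'(\zeta)=-\frac n2\binom{n-1}kq^k(1-q)^{n-1-k}.
$$

On the unit circle, $|q|^2+|1-q|^2=1$, and we may choose $\zeta$ with $|q|^2=k/(n-1)$. Then $k$ is a mode of $\mathrm{Bin}(n-1,|q|^2)$, so

$$
\binom{n-1}k|q|^{2k}|1-q|^{2(n-1-k)}\ge\frac1n .
$$

Hence $|F'(\zeta)|\ge\frac n2\sqrt{\binom{n-1}k/n}$, which proves (11).

For $k\le(n-1)/2$, both sides of (11) are within polynomial factors of $\binom nk^{1/2}$. The first assertion follows from Theorem 13.

For $k=(n-1)/2$, we have $\binom{n-1}k\ge2^{n-1}/n$, so $\gamma(\ell_k)\ge2^{n/2}/(3n)$. Apply Theorem 15 at $r=2^{-n}\le1/d$ to obtain

$$
C\,2^{-\alpha n}\ge\frac{2^{-n/2}}{33\,n(n+1)} .
$$

This is the second assertion. ∎
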